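# Sharp Landscape Guarantees over the Stiefel and Oblique Manifolds for LoRA Fine-Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold-LoRA constrains one factor of a low-rank update to the Stiefel or the Oblique manifold. Its existing guarantees concern stationarity and do not distinguish the two choices. We show that their landscapes under weight decay are very different. We study a family containing both, in which the rank-$r$ factor consists of $q$ orthonormal blocks, and a convex loss of $N$ linearized outputs. In sufficiently large dimensions, all second-order critical points are global minimizers for all data exactly when $q\ge N$, and for almost all data exactly when $q(q+3)/2>N$. Thus the Oblique constraint is generically benign from rank about $\sqrt{2N}$, whereas the Stiefel constraint admits spurious local minima at every rank short of full, already for $N=2$. We also compute the exact worst-case suboptimality ratio for every rank, block size and $N$. On the Stiefel manifold with $N\ge2$, it is infinite for $r<N$, equals $2$ for $r=N$, and is $1+\Theta(\sqrt N/r)$ for $r\ge 2N$.

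## I. Introduction

Low-rank adaptation (LoRA) [2] fine-tunes a weight matrix through an update $BA$, where $B\in\mathbb R^{d\times r}$ and $A\in\mathbb R^{r\times m}$. To reduce the redundancy of this factorization, Zhang, Hu, Lai, Lin and Wen [1] require $B$ to have orthonormal columns or columns of unit norm. With weight decay $\lambda>0$, both proposals are instances of

$$
\begin{aligned}
\min_{B,A}\quad &F(B,A):=\mathcal L(BA)+\frac\lambda2\|A\|^2\\
\text{s.t.}\quad &B=[B_1,\dots,B_q]\in\mathcal M:={\rm St}(d,p)^q,
\end{aligned}\tag{1}
$$

where $r=pq$ and ${\rm St}(d,p)=\{U\in\mathbb R^{d\times p}:U^\top U=I\}$. Weight decay on $B$ is constant on $\mathcal M$ and is omitted. The Stiefel manifold is the case $q=1$, and the Oblique manifold is the case $p=1$.

In [1], the two constraints share one algorithm and one first-order convergence theorem. Such a theorem does not say how good the limit is. Unconstrained LoRA in the linearized regime loses its spurious local minima, after a generic perturbation, once the rank is large enough [3]. The proof uses rank-deficient factors, which orthogonality forbids. This suggests a question: *does removing the redundancy create bad local minima, and does the choice of manifold matter?*

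We answer it for convex losses of $N$ linear measurements. Each condition below is sufficient. It is also necessary, already for least squares, when $\min\{d,m\}\ge r+p$.

| All second-order critical points are | ${\rm St}(d,p)^q$ | Stiefel | Oblique |
|---|---|---|---|
| within a bounded factor of optimal, for all data | $r\ge N$ | $r\ge N$ | $r\ge N$ |
| globally optimal, for all data | $q\ge N$ | $N=1$ | $r\ge N$ |
| globally optimal, for almost all data | $\frac{q(q+3)}2>N$ | $N=1$ | $\frac{r(r+3)}2>N$ |

The paper makes three contributions.

- For any convex $C^2$ loss, we prove that the loss gradient at a spurious second-order critical point has a positive singular value of multiplicity at least $q$, whatever the block size (Theorem 1). The same argument extends the Benedetto–Fickus theorem to all convex $C^2$ functions of a sum of $q\ge d$ projectors of equal rank (Corollary 1).
- We determine the exact worst-case ratio between the value of a second-order critical point and the optimal value, for every $p,q,N$ (Theorem 2). We also determine the exact threshold for generic data (Theorem 3).
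- Using standard dynamical tools, we transfer the guarantees, and the failure in Theorem 3, to the retraction-free gradient iteration of [1] (Corollary 2).

### A. Related Work

*Manifold constraints in LoRA.* Stiefel-constrained factors are also used in [4]–[6], which focus on optimizers. A $2\times2$ rank-one example with a non-global local minimum appears in [6]. Experiments in [1] and [7] find that sphere and Stiefel constraints often perform similarly. We know of no earlier result that separates their landscapes or gives a sharp suboptimality ratio for (1).

*Landscapes of factorized problems.* For semidefinite programs with $N$ constraints and generic cost, rank $r$ excludes spurious second-order critical points when $r(r+1)/2>N$ [8]. Waldspurger and Waters [9] sharpened this to $r(r+3)/2>N$. We borrow the counting of negative curvature directions from [8] and the use of Sard's theorem from [9]. Jang, Lee and Ryu [3] obtained the condition $r(r+1)/2>N$ for perturbed, unconstrained LoRA. Recent work treats bottleneck ranks [10] and restricted isometry conditions [11], [12], again for unconstrained factors.

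For $p=1$, the regularizer in (1) is that of dropout up to rescaling, and its link with the squared nuclear norm is known [13]. A factor $1-O(\sqrt N/r)$ arises when rounding the convex relaxation of PCA with $N$ criteria [14]. That bound does not concern local minima.

*Frame potentials.* Benedetto and Fickus [15] showed that $\|BB^\top\|^2$ has no spurious local minima on the Oblique manifold. This was strengthened to second-order critical points in [16]. Needham and Shonkwiler [17] extended the statement on local minima to fusion frames, provided tight ones exist. Corollary 1 needs equal ranks and $q\ge d$, but it covers every convex $C^2$ potential and assumes no orthogonal invariance.

### B. Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_2$ for the spectral norm. Singular values are listed in decreasing order and padded with zeros, and $s_p(G):=\sum_{j\le p}\sigma_j(G)^2$. For index sets $S,T$, the symbols $U_S$, $Z_{ST}$ and $I_S$ denote a row submatrix, a block and a coordinate projector. For $B\in\mathcal M$, put

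$$P_i:=B_iB_i^\top,\qquad Z:=BB^\top=\sum_{i=1}^qP_i,$$

and let $\mathcal Z$ be the compact set of all such $Z$. By Ky Fan's principle, the maximum of $\langle M,P\rangle$ over $0\preceq P\preceq I$ with ${\rm tr}\,P=p$ is the sum of the $p$ largest eigenvalues of the symmetric matrix $M$. In particular, $\|B^\top G\|^2\le q\,s_p(G)$.

## II. Optimality for Manifold-Constrained LoRA

This section fixes the optimality notions and the loss model.

### A. Second-Order Critical Points

A point $x$ of a manifold is *second-order critical* for $f$ if $(f\circ c)'(0)=0$ and $(f\circ c)''(0)\ge0$ for every smooth curve $c$ in the manifold with $c(0)=x$. Every local minimizer of a $C^2$ function has this property. Such a point is *spurious* if it is not a global minimizer.

Our quantitative results use the linearized model of [3].

**Assumption 1.** The loss is $\mathcal L(W)=\ell(\mathcal X(W)-y)$, where $\mathcal X(W)=(\langle X_n,W\rangle)_{n=1}^N$, $y\in\mathbb R^N$, and $\ell:\mathbb R^N\to[0,\infty)$ is convex and $C^\infty$.

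Here $X_n$ is the gradient of the $n$-th scalar network output at the pretrained weights. Least squares and cross-entropy both qualify. We call $(X_1,\dots,X_N,y)$ the *data*.

### B. A Convex Counterpart

Let $\|W\|_{(p)}:=\max\{\langle G,W\rangle:s_p(G)\le1\}$ be the spectral $p$-support norm [18]. It is the nuclear norm for $p=1$, and it equals $\|W\|$ when ${\rm rank}\,W\le p$. Consider the problem without a rank constraint,

$$
F^{\rm cvx}_\lambda:=\min_{W\in\mathbb R^{d\times m}}\ \mathcal L(W)+\frac{\lambda}{2q}\|W\|_{(p)}^2.\tag{2}
$$

**Lemma 1 (Certificate).** *Let $\mathcal L$ be convex and differentiable, and let $B\in\mathcal M$. Then $\|BA\|_{(p)}^2\le q\|A\|^2$, so $F\ge F^{\rm cvx}_\lambda$. If $G=\nabla\mathcal L(BA)$ satisfies*

$$
\lambda A=-B^\top G,\qquad q\,s_p(G)\le\rho\,\|B^\top G\|^2\tag{3}
$$

*for some $\rho\in[1,\infty)$, then $F(B,A)\le F^{\rm cvx}_{\rho\lambda}$.*

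We call $(B,A)$ *certified* if (3) holds with $\rho=1$. In that case $(B,A)$ solves (1) and $BA$ solves (2).

## III. Landscape Analysis

We first study arbitrary functions of $BB^\top$ and then specialize to (1). The proofs for Sections II and III are in Appendix A.

### A. Functions of a Sum of Projectors

Let $\phi$ be a $C^2$ function on symmetric $d\times d$ matrices, and let $B$ be second-order critical for $\phi(BB^\top)$ on $\mathcal M$. Write the spectral decomposition

$$
M:=-\nabla\phi(Z)=\sum_a\theta_aE_a,\qquad\theta_1>\theta_2>\cdots,\qquad e_a:={\rm rank}\,E_a .
$$

**Lemma 2 (Common profile).** *Each $P_i$ commutes with $M$, and $k_a:={\rm rank}(E_aP_i)$ does not depend on $i$.*

Call $(a,b)$ an *inversion* if $a<b$, $k_a<e_a$ and $k_b>0$. The blocks then use a lower eigenspace before filling a higher one. Set

$$\iota:=\sum_{a<b}(e_a-k_a)k_b.$$

If $\iota=0$, each block spans $p$ leading eigenvectors of $M$. The next lemma replaces the usual rank-deficiency argument.

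**Lemma 3 (Multiplicity).** *Every inversion $(a,b)$ satisfies $\max\{e_a,e_b\}\ge q$.*

Since $e_a+e_b\le d$, no inversion exists when $q\ge d$. Ky Fan's principle and the gradient inequality for $\phi$ then give the following.

**Corollary 1 (Convex frame potentials).** *Let $\phi$ be convex and $C^2$, and let $q\ge d$. For every $p$, if $B$ is second-order critical for $\phi(BB^\top)$ on $\mathcal M$, then $BB^\top$ minimizes $\phi$ over $\{Z:0\preceq Z\preceq qI,\ {\rm tr}\,Z=pq\}\supseteq\mathcal Z$.*

### B. Arbitrary Convex Losses

**Lemma 4 (Reduction).** *Let $\mathcal L$ be $C^2$, let $(B,A)$ be second-order critical for (1), and fix $G=\nabla\mathcal L(BA)$. Then $\lambda A=-B^\top G$, and $B$ is second-order critical for $\phi(BB^\top)$, where*

$$
\phi(Z'):=\mathcal L(-Z'G/\lambda)+\frac1{2\lambda}\langle GG^\top,Z'\rangle .
$$

*Here $M=GG^\top/(2\lambda)$, and every inversion $(a,b)$ has $\theta_b>0$.*

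If $\iota=0$, the point is certified. Otherwise Lemma 3 applies to two distinct positive eigenvalues of $GG^\top$. This proves our first theorem.

**Theorem 1 (Structure of spurious points).** *Let $\mathcal L$ be convex and $C^2$. At every second-order critical point of (1) that is not certified, $\nabla\mathcal L(BA)$ has a positive singular value of multiplicity at least $q$. If $q\ge\min\{d,m\}$, no such point exists.*

### C. The Exact Worst-Case Ratio

Each inversion gives every block a direction of negative curvature, and only the measurements can compensate for it.

**Lemma 5 (Inversion count).** *Under Assumption 1, every second-order critical point of (1) satisfies $q\iota\le N-1$.*

With the conventions $\max\emptyset=1$ and $j/0=\infty$, define

$$
\rho_\star:=\max\Big\{1+\frac{j}{p-t}\ :\ j,t\in\mathbb Z,\ \ 1\le j\le t\le p,\ \ qjt\le N-1\Big\}.\tag{4}
$$

**Theorem 2 (Worst-case data).** *Fix $p,q,N$ and $\lambda>0$.*

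- *(Upper bound) Under Assumption 1, if $\rho_\star<\infty$, then every second-order critical point of (1) satisfies*
$$F(B,A)\le F^{\rm cvx}_{\rho_\star\lambda}\le\rho_\star\min F.$$
- *(Sharpness) Let $\min\{d,m\}\ge r+p$ and $\ell=\frac12\|\cdot\|^2$. For every $\rho<\rho_\star$, there are data for which (1) has a local minimizer with $F(B,A)>\rho\min F$.*

**Remark 1.** Formula (4) has three regimes:

$$
\rho_\star=1\ \text{ if }N\le q,\qquad 1<\rho_\star\le2\ \text{ if }q<N\le r,\qquad\rho_\star=\infty\ \text{ if }N>r.
$$

In the middle regime, $jt\le p-1$ gives $j+t\le jt+1\le p$. In the last, take $(j,t)=(1,p)$.

Now let $q=1$ and $N\ge2$. The pair $(1,N-1)$ gives $\rho_\star=2$ at $r=N$. For $r\ge2N$, taking $j=t$ for the lower bound, and using $j\le\sqrt N$ and $t\le r/2$ for the upper bound, yields

$$1+\frac{\lfloor\sqrt{N-1}\rfloor}{r}\le\rho_\star\le1+\frac{2\sqrt N}{r}.$$

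A larger Stiefel rank therefore improves the guarantee, but never makes it exact.

### D. The Exact Threshold for Generic Data

**Theorem 3 (Generic data).** *Fix $p,q,N$ and $\lambda>0$.*

- *(Benign case) Let $q(q+3)/2>N$, and fix $\ell$ as in Assumption 1. For Lebesgue-almost all data, every second-order critical point of (1) is certified.*
- *(Spurious case) Let $q(q+3)/2\le N$, $\min\{d,m\}\ge p+q$ and $\ell=\frac12\|\cdot\|^2$. For a nonempty open set of data, (1) has a spurious local minimizer.*

**Remark 2.** The threshold has the form found in [9], with the number of blocks in place of the rank. Enlarging the blocks does not move it. For the Oblique manifold, its order $\sqrt{2N}$ matches the guarantee of [3] for unconstrained LoRA. For the Stiefel manifold with $N\ge2$ and any $r<\min\{d,m\}$, there are spurious minima that survive all small perturbations of the data.

## IV. Consequences for the Retraction-Free Method

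Let $A_i$ be the row block of $A$ that multiplies $B_i$, and let $G=\nabla\mathcal L(BA)$. Applied to (1) with full gradients and penalty step $1/3$, the method of [1] performs the simultaneous updates

$$
\begin{aligned}
B_i^+&=B_i-\alpha\big(GA_i^\top-B_i\,{\rm sym}(B_i^\top GA_i^\top)\big)-\tfrac13B_i(B_i^\top B_i-I),\\
A^+&=A-\alpha(B^\top G+\lambda A),
\end{aligned}\tag{5}
$$

where ${\rm sym}(H)=(H+H^\top)/2$.

**Lemma 6 (Second-order limits).** *Let $\mathcal L\ge0$ be real analytic and let $R>0$. For every sufficiently small $\alpha>0$, iteration (5) converges to a feasible stationary point from every start with ${\rm dist}(B,\mathcal M)\le\frac18$ and $\|A\|\le R$. For Lebesgue-almost every such start, the limit is second-order critical.*

**Corollary 2 (Quality of the limit).** *Suppose Assumption 1 holds with $\ell$ analytic. For small $\alpha$ and almost every start as in Lemma 6, the limit of (5) obeys the upper bound of Theorem 2. It is globally optimal if $q\ge N$, or if $q(q+3)/2>N$ and the data avoid the null set in Theorem 3.*

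*Conversely, for the data constructed in the spurious case of Theorem 3 and small $\alpha$, a nonempty open set of starts leads to non-global limits.*

Both statements are proved in Appendix B.

## V. Conclusion

Under weight decay, the Stiefel and Oblique versions of Manifold-LoRA have different landscapes. The rank decides whether second-order critical points are within a bounded factor of optimal. The number of separately constrained blocks decides whether they are exactly optimal.

Theorems 2 and 3 concern a linearized model with an $\ell_2$ penalty, and they compare each constraint with its own optimum. They do not cover the decoupled weight decay of AdamW, and they do not show that spurious minima are frequent in practice. Structured network Jacobians may also lie in the null set of Theorem 3, although Theorem 2 still applies to them. Random designs and blocks of unequal sizes are natural next cases.

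## Appendix A. Proofs for the Landscape Analysis

### A. Proof of Lemma 1

For any $G'$, we have $\langle G',BA\rangle\le\|B^\top G'\|\|A\|\le\sqrt{q\,s_p(G')}\,\|A\|$. This gives the first claim.

Under (3), $\langle G,BA\rangle=-\lambda\|A\|^2$ and $q\,s_p(G)\le\rho\lambda^2\|A\|^2$. By convexity, every $W$ satisfies

$$
\begin{aligned}
\mathcal L(W)+\frac{\rho\lambda}{2q}\|W\|_{(p)}^2
&\ge\mathcal L(BA)+\lambda\|A\|^2-\sqrt{s_p(G)}\,\|W\|_{(p)}+\frac{\rho\lambda}{2q}\|W\|_{(p)}^2\\
&\ge\mathcal L(BA)+\lambda\|A\|^2-\frac{q\,s_p(G)}{2\rho\lambda}\ \ge\ F(B,A).\qquad\blacksquare
\end{aligned}
$$

### B. Proof of Lemma 2

Let $\mathcal K$ be the space of tuples $K=(K_1,\dots,K_q)$ with $K_i=(I-P_i)K_iP_i$. Along the curve $B_i(\tau)=e^{\tau(K_i-K_i^\top)}B_i$,

$$P_i(\tau)=P_i+\tau(K_i+K_i^\top)+\tau^2(K_iK_i^\top-K_i^\top K_i)+O(\tau^3).$$

Put $\dot Z(K):=\sum_i(K_i+K_i^\top)$. First-order criticality gives $\langle M,\dot Z(K)\rangle=0$ for all $K$. Hence $(I-P_i)MP_i=0$, so $P_i$ commutes with $M$ and with each $E_a$. It follows that $\mathcal K$ is the orthogonal sum of the spaces

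$$\mathcal K_{ab}:=\{K\in\mathcal K:K_i=E_aK_iE_b\text{ for all }i\}.$$

Write $\mathcal K_0:=\bigoplus_a\mathcal K_{aa}$. The coefficient of $\tau^2$ in $\phi(Z(\tau))$ is the positive semidefinite quadratic form

$$
H(K)=Q(K)+\tfrac12\nabla^2\phi(Z)[\dot Z(K),\dot Z(K)],\qquad
Q(K):=\sum_{i,a,b}(\theta_b-\theta_a)\|E_aK_iE_b\|^2.\tag{A.1}
$$

We claim that

$$
\dot Z(K)=0\quad\Longrightarrow\quad Q(K)\ge0,\ \text{ with equality only if }K\in\mathcal K_0.\tag{A.2}
$$

The inequality is immediate. If equality holds, then $H(K)=0$, so the associated bilinear form satisfies $H(K,\cdot)=0$. Because $\dot Z(K)=0$, this means $Q(K,\cdot)=0$, and therefore $K\in\mathcal K_0$.

Suppose two blocks $i,i'$ have different profiles. Both have rank $p$, so there are $a\ne b$ with

$${\rm rank}(E_aP_i)>{\rm rank}(E_aP_{i'}),\qquad{\rm rank}(E_bP_{i'})>{\rm rank}(E_bP_i).$$

The projector $P_{i'}$ maps ${\rm range}(E_aP_i)$ into the smaller space ${\rm range}(E_aP_{i'})$. It therefore annihilates a unit vector $u\in{\rm range}(E_aP_i)$. Likewise, $P_i$ annihilates a unit vector $w\in{\rm range}(E_bP_{i'})$.

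Take $K_i=wu^\top$, $K_{i'}=-uw^\top$, and all other components zero. Then $\dot Z(K)=0$ and $Q(K)=(\theta_a-\theta_b)+(\theta_b-\theta_a)=0$. Since $K\notin\mathcal K_0$, this contradicts (A.2). $\blacksquare$

### C. Proof of Lemma 3

Put $\kappa=k_b\ge1$ and $\kappa'=e_a-k_a\ge1$, so that $\dim\mathcal K_{ab}=q\kappa\kappa'$. On the space $\{\Omega:\Omega=E_a\Omega E_b\}$, define the self-adjoint operator $\Delta\Omega:=Z\Omega-\Omega Z$. We bound the number $n_-$ of its negative eigenvalues from both sides.

*Lower bound.* For $L\in\mathcal K_{ab}$, write $\bar L=\sum_iL_i$. Add to $L$ a common rotation of all blocks:

$$K_i:=L_i+(I-P_i)(\Omega-\Omega^\top)P_i.$$

The only nonzero components of $K_i$ are

$$E_aK_iE_b=L_i+(I-P_i)\Omega P_i,\qquad(E_bK_iE_a)^\top=-P_i\Omega(I-P_i).$$

Since $\|P_i\Omega(I-P_i)\|^2-\|(I-P_i)\Omega P_i\|^2=\langle P_i\Omega-\Omega P_i,\Omega\rangle$, summing over $i$ gives

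$$
\begin{aligned}
\dot Z(K)&=(\bar L-\Delta\Omega)+(\bar L-\Delta\Omega)^\top,\\
Q(K)&=(\theta_a-\theta_b)\Big(\langle\Delta\Omega,\Omega\rangle-2\langle\bar L,\Omega\rangle-\sum_i\|L_i\|^2\Big).
\end{aligned}
$$

First take $L=0$ and $\Omega\in\ker\Delta$. Both expressions vanish, so (A.2) gives $(I-P_i)\Omega P_i=0$ for all $i$. Consequently $\bar L\perp\ker\Delta$ for every $L\in\mathcal K_{ab}$.

If $n_-<q\kappa\kappa'$, there is thus an $L\ne0$ such that $\bar L$ lies in the positive spectral subspace of $\Delta$. Choose $\Omega$ in that subspace with $\Delta\Omega=\bar L$. Then $\dot Z(K)=0$ and

$$Q(K)=-(\theta_a-\theta_b)\Big(\langle\Delta\Omega,\Omega\rangle+\sum_i\|L_i\|^2\Big)<0,$$

contradicting (A.2). Hence $n_-\ge q\kappa\kappa'$.

*Upper bound.* Let $x_j$ be the eigenvalues of $Z/q$ on ${\rm range}\,E_b$, and let $x'_j$ be those of $I-Z/q$ on ${\rm range}\,E_a$. They are nonnegative and sum to $\kappa$ and $\kappa'$, respectively. The eigenvalues of $\Delta$ are $q(1-x_j-x'_{j'})$, so $n_-$ counts the pairs with $x_j+x'_{j'}>1$.

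Pad both lists with zeros to length $e=\max\{e_a,e_b\}$. For each cyclic shift $s$, the $e$ nonnegative numbers $x_j+x'_{j+s}$ sum to $\kappa+\kappa'$. At most $\kappa+\kappa'-1\le\kappa\kappa'$ of them exceed $1$. The $e$ shifts cover all pairs, so $n_-\le e\kappa\kappa'$.

The two bounds give $q\le e$. $\blacksquare$

### D. Proof of Lemma 4

Stationarity in $A$ gives $\lambda A=-B^\top G$. For every $B'\in\mathcal M$, we have $F(B',-B'^\top G/\lambda)=\phi(B'B'^\top)$. Curves through $B$ therefore lift to curves through $(B,A)$ with the same values, and $B$ is second-order critical. Differentiating at $Z$ gives $\nabla\phi(Z)=-GG^\top/\lambda+GG^\top/(2\lambda)$.

Suppose an inversion has $\theta_b=0$. Choose unit vectors $w\in{\rm range}(E_bP_1)$ and $u\in{\rm range}(E_a(I-P_1))$, and put $c=B_1^\top w$. Then $G^\top w=0$, $c^\top A_1=0$ and $G^\top u\ne0$. Consider the feasible curve

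$$B_1(\tau)=B_1+\big((\cos\tau-1)w+(\sin\tau)u\big)c^\top,\qquad A_1(\tau)=A_1-\gamma\tau\,cu^\top G.$$

The product $BA$ changes by $-\gamma\tau((\cos\tau)w+(\sin\tau)u)u^\top G$, and $\|A\|^2$ changes by $\gamma^2\tau^2\|G^\top u\|^2$. The coefficient of $\tau^2$ in $F$ is thus $-\gamma\|G^\top u\|^2+O(\gamma^2)$. It is negative for small $\gamma>0$, a contradiction. $\blacksquare$

### E. Proof of Lemma 5

Define $\mathcal J:\mathcal K\to\mathbb R^N$ by $\mathcal J(K)=\mathcal X(\dot Z(K)G)$. We prove the stronger bound

$$q\iota+\dim\mathcal J(\mathcal K_0)\le N-1.\tag{A.3}$$

If $G=0$, the left side is zero. Otherwise, put $z=\mathcal X(BA)-y$ and $\nu=\nabla\ell(z)$. Then $G=\sum_n\nu_nX_n$, so $\nu\ne0$. First-order criticality gives

$$\langle\nu,\mathcal J(K)\rangle=\langle GG^\top,\dot Z(K)\rangle=0.$$

Hence ${\rm rank}\,\mathcal J\le N-1$.

The space $\mathcal K_-:=\bigoplus_{a<b}\mathcal K_{ab}$ has dimension $q\iota$. The Hessian term in (A.1) equals $\frac1{2\lambda^2}\nabla^2\ell(z)[\mathcal J(K),\mathcal J(K)]$. If $K\in\mathcal K_-\oplus\mathcal K_0$ has a nonzero component in $\mathcal K_-$, then $Q(K)<0$, and so $\mathcal J(K)\ne0$. Therefore $\mathcal J$ is injective on $\mathcal K_-$ and $\mathcal J(\mathcal K_-)\cap\mathcal J(\mathcal K_0)=\{0\}$. This proves (A.3). $\blacksquare$

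### F. A Family of Spurious Minimizers

One construction gives both lower bounds. Fix $1\le j\le t\le p$ and $\epsilon\in(0,1)$, and set $\eta=\epsilon/16$. Choose disjoint sets $S,J,T\subseteq\{1,\dots,\min\{d,m\}\}$ of sizes $p-t$, $j$ and $qt$. Let $D\in\mathbb R^{d\times m}$ have diagonal entries $\sqrt{1+\epsilon}$ on $S$, $1$ on $J$ and $\sqrt\epsilon$ on $T$, with all other entries zero.

Let $\mathcal Y_1$ be the space of $d\times m$ matrices supported on $J\times T$. Let $\mathcal Y_2$ consist of those supported on $T\times T$ whose block is symmetric and traceless. For $\mathcal Y=\mathcal Y_1$ or $\mathcal Y=\mathcal Y_1\oplus\mathcal Y_2$, define

$$\psi(Z):=\min_{Y\in\mathcal Y}\big\{\|Z^{1/2}(D+Y)\|^2+\eta\|Y\|^2\big\}.$$

If $ZD\perp\mathcal Y$, then $\psi(Z)=\langle DD^\top,Z\rangle$. This applies to $Z_0:=qI_S+I_T$. Splitting $T$ into $q$ sets of size $t$ shows that $Z_0\in\mathcal Z$.

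**Lemma A.1.** *The matrix $Z_0$ is a local maximizer of $\psi$ on $\mathcal Z$. It is a strict one if $\mathcal Y=\mathcal Y_1\oplus\mathcal Y_2$.*

*Proof.* Let $Z=\sum_iP_i\in\mathcal Z$ be close to $Z_0$. The range of $P_i$ contains $t$ orthonormal vectors that vanish on $S$. Collect them in $C_i$, and complete them by $U_i$ to an orthonormal basis of that range. With $U=[U_1,\dots,U_q]$ and $C=[C_1,\dots,C_q]$, we have $Z=UU^\top+CC^\top$. Put

$$u:=\|U_{S^c}\|^2=q|S|-{\rm tr}\,Z_{SS},\qquad w:=\|C_{T^c}\|^2 .$$

From $\|U\|^2=q|S|$, $\|C\|^2=qt$ and $C_S=0$, we get

$$\langle DD^\top,Z-Z_0\rangle\le\|C_J\|^2-\epsilon(u+w).$$

For $Z$ close enough to $Z_0$,

$$u\le\epsilon/16,\qquad\|Z_{JJ}\|_2\le\eta/2,\qquad C_TC_T^\top=Z_{TT}-U_TU_T^\top\succeq\tfrac14I.$$

The matrix $C_T$ is square, so $\|C_J\|\le2\|C_JC_T^\top\|\le2(\|Z_{JT}\|+u)$. It follows that

$$\langle DD^\top,Z-Z_0\rangle\le8\|Z_{JT}\|^2-\tfrac\epsilon2(u+w).\tag{A.4}$$

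Let $Z^\circ$ be the traceless part of $Z_{TT}$. Take $Y=Y_1+Y_2$ with $Y_1\in\mathcal Y_1$ and $Y_2\in\mathcal Y_2$, and identify each with its supporting block. Since $Z\preceq qI$, we have $\|Z^{1/2}Y\|^2\le\eta\|Y_1\|^2+2q\|Y_2\|^2$. The expression minimized in $\psi$ is therefore at most

$$\langle DD^\top,Z\rangle+2\sqrt\epsilon\langle Z_{JT},Y_1\rangle+2\eta\|Y_1\|^2+2\sqrt\epsilon\langle Z^\circ,Y_2\rangle+(2q+\eta)\|Y_2\|^2.$$

The minimum of the $Y_1$ terms is $-8\|Z_{JT}\|^2$. Taking $Y_2=0$ and using (A.4) gives $\psi(Z)\le\psi(Z_0)$. If $Y_2$ may also vary, then

$$\psi(Z)\le\psi(Z_0)-\frac\epsilon2(u+w)-\frac{\epsilon}{2q+\eta}\|Z^\circ\|^2 .$$

Now $u=0$ forces $UU^\top=qI_S$. If also $w=0$ and $Z^\circ=0$, then $CC^\top=I_T$. So $\psi(Z)<\psi(Z_0)$ unless $Z=Z_0$. $\blacksquare$

To realize $\psi$ by data, suppose $N\ge1+\dim\mathcal Y$ and let $\beta>0$. Take $\ell=\frac12\|\cdot\|^2$, $y=(1,0,\dots,0)^\top$ and $X_1=\sqrt{\lambda\beta}\,D$. Let the next $\dim\mathcal Y$ matrices be $\sqrt{\lambda/\eta}$ times an orthonormal basis of $\mathcal Y$, and let the rest be zero. The ridge regression formula gives

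$$h(Z):=\min_AF(B,A)=\tfrac12y^\top\Sigma^{-1}y,\qquad\Sigma:=I+\lambda^{-1}\big(\langle X_n,ZX_{n'}\rangle\big)_{n,n'}.$$

Since $1/(\Sigma^{-1})_{11}=\min\{\nu^\top\Sigma\nu:\nu_1=1\}$, the substitution $\sum_{n\ge2}\nu_nX_n=\sqrt{\lambda\beta}\,Y$ yields

$$h(Z)=\frac1{2(1+\beta\psi(Z))}.\tag{A.5}$$

A local minimizer $Z$ of $h$ on $\mathcal Z$ gives a local minimizer of (1) with value $h(Z)$: take any $B\in\mathcal M$ with $BB^\top=Z$, together with its optimal $A$.

### G. Proof of Theorem 2

*Upper bound.* Choose an orthonormal basis of common eigenvectors of $GG^\top$ and $P_1$. Order it by the decreasing eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$ of $GG^\top$, breaking ties in favor of ${\rm range}\,P_1$. Let $\mathcal I$ index the vectors in that range. Then $\iota$ counts the pairs in which an index outside $\mathcal I$ precedes an index in $\mathcal I$. Put $c_n=|\mathcal I\cap\{1,\dots,n\}|$. We claim that

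$$\min\{n,p\}\le\rho_\star c_n\quad\text{for all }n.$$

It suffices to treat $n\le p$ with $c_n<n$. Set $j=n-c_n$ and $t=p-c_n$, so that $1\le j\le t\le p$. The $j$ indices up to $n$ that are outside $\mathcal I$ precede the $t$ indices of $\mathcal I$ beyond $n$. Hence $jt\le\iota$, and Lemma 5 shows that $(j,t)$ is admissible in (4). Thus $n=(p-t)+j\le\rho_\star(p-t)$, as claimed.

Summation by parts, with $\sigma_{d+1}=0$, and Lemma 2 give

$$s_p(G)=\sum_{n=1}^d(\sigma_n^2-\sigma_{n+1}^2)\min\{n,p\}\le\rho_\star\sum_{n\in\mathcal I}\sigma_n^2=\frac{\rho_\star}q\|B^\top G\|^2.$$

Lemma 1 now gives $F(B,A)\le F^{\rm cvx}_{\rho_\star\lambda}$. Since $\mathcal L\ge0$, we also have $F^{\rm cvx}_{\rho_\star\lambda}\le\rho_\star F^{\rm cvx}_\lambda\le\rho_\star\min F$.

*Sharpness.* If $\rho_\star=1$, any instance with $\min F>0$ works. Otherwise, let $(j,t)$ attain (4), and use the construction above with $\mathcal Y=\mathcal Y_1$. This is possible because $\dim\mathcal Y_1=qjt\le N-1$ and $p-t+j+qt\le p+r$. By Lemma A.1, problem (1) has a local minimizer with value $h(Z_0)$.

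Choose $T'\subseteq T$ of size $t-j$, and put $Z_1=qI_{S\cup J\cup T'}\in\mathcal Z$. Since $Z_1D$ is diagonal, it is orthogonal to $\mathcal Y_1$. By (A.5),

$$\lim_{\beta\to\infty}\frac{h(Z_0)}{h(Z_1)}=\frac{\psi(Z_1)}{\psi(Z_0)}\ge\frac{p-t+j}{p-t+\epsilon p}.$$

The last expression tends to $\rho_\star$ as $\epsilon\to0$, including when $t=p$. Since $0<\min F\le h(Z_1)$, the claim follows. $\blacksquare$

### H. Proof of Theorem 3

*Benign case.* Suppose some data admit an uncertified second-order critical point. Then $\iota\ge1$, and in the notation of the proof of Lemma 5, $\nu_{n_0}\ne0$ for some $n_0$. Record the index $n_0$, the rank $g$ of $G$, and the list $(e_a,k_a)$. There are finitely many such records, so it suffices to fix one and show that its data form a null set. Relabel so that $n_0=1$.

Let $\mathcal S$ be the set of rank-$g$ matrices with the recorded singular value multiplicities. The singular value decomposition identifies it with the quotient of

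$${\rm St}(d,g)\times{\rm St}(m,g)\times\{\text{ordered distinct positive singular values}\}$$

by a free action of the compact group $\prod_{\theta_a>0}O(e_a)$. Thus $\mathcal S$ is a smooth manifold on which $G$ and the projectors $E_a$ are smooth. By Theorem 1,

$$\dim\mathcal S=g(d+m-g)-\sum_{\theta_a>0}\Big(\frac{e_a(e_a+1)}2-1\Big)\le dm-\frac{q(q+1)}2+1.$$

Let $\mathcal E$ consist of the tuples $(G,P_1,\dots,P_q)$ in which $G\in\mathcal S$ and each $P_i$ is an orthogonal projector commuting with $GG^\top$, with ${\rm rank}(E_aP_i)=k_a$. It is a smooth bundle over $\mathcal S$. Its fibers are products of Grassmannians, with tangent spaces $\{(K_i+K_i^\top)_i:K\in\mathcal K_0\}$.

Define a smooth map $\Theta$ from $\mathcal E\times\{z:\partial_1\ell(z)\ne0\}\times(\mathbb R^{d\times m})^{N-1}$ to the data space. It keeps $X_2,\dots,X_N$ and sets

$$X_1=\frac{G-\sum_{n\ge2}\partial_n\ell(z)X_n}{\partial_1\ell(z)},\qquad y=-\frac1\lambda\mathcal X(ZG)-z.$$

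Our second-order critical point supplies a preimage of the given data. Along the fiber of $\mathcal E$, only $y$ changes, with derivative $-\mathcal J(K)/\lambda$. By (A.3), the rank of $d\Theta$ at this preimage is at most

$$\dim\mathcal S+N+(N-1)dm+(N-1-q)\le(Ndm+N)+N-\frac{q(q+3)}2.$$

This is less than $Ndm+N$, the dimension of the data space. The given data are therefore a critical value of $\Theta$. By Sard's theorem, the critical values of a $C^\infty$ map form a null set.

*Spurious case.* Use the construction with $j=t=\beta=1$, $\epsilon=\frac12$ and $\mathcal Y=\mathcal Y_1\oplus\mathcal Y_2$. It needs $\min\{d,m\}\ge p+q$ and $N\ge1+\dim\mathcal Y=q(q+3)/2$. The matrix $Z_1=qI_{S\cup J}$ satisfies $Z_1D\perp\mathcal Y$ and $\psi(Z_1)-\psi(Z_0)=q/2$.

By Lemma A.1, (A.5) and compactness, there are $\xi,\gamma>0$ such that, for $Z\in\mathcal Z$,

$$
\begin{aligned}
h(Z)&>h(Z_1)&&\text{if }\|Z-Z_0\|\le\xi,\\
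h(Z)&>h(Z_0)+\gamma&&\text{if }\xi/2\le\|Z-Z_0\|\le\xi.
\end{aligned}\tag{A.6}
$$

The function $h$ is jointly continuous in $Z$ and the data, so (A.6) persists on an open set of data. For these data, a minimizer of $h$ over $\{Z\in\mathcal Z:\|Z-Z_0\|\le\xi\}$ lies within distance $\xi/2$ of $Z_0$. It is a local minimizer on $\mathcal Z$, and its value exceeds $h(Z_1)$. $\blacksquare$

## Appendix B. Proofs for the Retraction-Free Method

### A. Proof of Lemma 6

For $x=(B,A)$, let $\bar x$ be obtained by replacing each $B_i$ with its polar factor. Put

$$\delta(x)=\|x-\bar x\|,\qquad\tilde F(x)=F(\bar x),\qquad V=\tilde F+\delta^2.$$

The functions $\tilde F$ and $V$ are analytic on $\{\delta<1\}$. Write (5) as $x^+=\Psi(x)=\Gamma(x)-\alpha v(x)$, where $\Gamma$ is the penalty step. At feasible points, both $v$ and $\nabla\tilde F$ equal the Riemannian gradient of $F$.

*Descent.* Let $V_0$ be the maximum of $V$ over the allowed starts. The set $\mathcal C=\{\delta\le\frac18,\ V\le V_0\}$ is compact because $V\ge\frac\lambda2\|A\|^2$. Fix $x\in\mathcal C$ and put $g=\|v(\bar x)\|$. The constants below are independent of $x$ and of small $\alpha$.

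The map $\Gamma$ sends each singular value $s\in[\frac78,\frac98]$ of a block to $1+(s-1)(1-s(s+1)/3)$. The last factor lies in $(0,\frac12)$. Hence $\overline{\Gamma(x)}=\bar x$ and $\delta(x^+)\le\delta(x)/2+\alpha\|v(x)\|$, which is at most $\frac18$ for small $\alpha$.

Both $v(x)$ and $\nabla\tilde F(\Gamma(x))$ differ from $v(\bar x)$ by $O(\delta)$. Taylor expansion at $\Gamma(x)$ and Young's inequality give

$$
\begin{aligned}
\tilde F(x^+)&\le\tilde F(x)-\tfrac\alpha2g^2+c\alpha\delta^2+c\alpha^2(g^2+\delta^2),\\
\delta(x^+)^2&\le\tfrac12\delta^2+c\alpha^2(g^2+\delta^2).
\end{aligned}
$$

For small $\alpha$, it follows that $V(x^+)\le V(x)-\frac\alpha4(g^2+\delta^2)$. Thus $\mathcal C$ is invariant, and $g,\delta\to0$ along the iterates.

*Convergence.* Both $\|\nabla V(x)\|$ and $\|x^+-x\|$ are $O(g+\delta)$. Therefore

$$V(x)-V(x^+)\ge c'\alpha\|\nabla V(x)\|\,\|x^+-x\|,$$

and $V(x^+)=V(x)$ implies $x^+=x$. By the Łojasiewicz argument of [19, Theorem 3.2], a sequence with these two properties converges if it has an accumulation point near which $V$ is analytic. The limit has $g=\delta=0$.

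*Avoidance of saddles.* We follow [21]. For $\varphi(U)=\frac14\|U^\top U-I\|^2$,

$$\nabla^2\varphi(U)[E,E]=\tfrac12\|U^\top E+E^\top U\|^2+\langle U^\top U-I,E^\top E\rangle\le(3\|U\|_2^2-1)\|E\|^2.$$

Hence $d\Gamma\succeq\frac{13}{192}I$ on $\mathcal C$, and $d\Psi$ is invertible there for small $\alpha$. Preimages in $\mathcal C$ of null sets are therefore null.

At a feasible stationary point, $d\Psi$ preserves the tangent space and acts on it as $I-\alpha\,{\rm Hess}\,F$. If the point is not second-order critical, $d\Psi$ has an eigenvalue greater than $1$. The center-stable manifold theorem [20, Theorem III.7] then provides a neighborhood such that the points whose forward orbits stay in it lie in a submanifold of positive codimension.

Countably many such neighborhoods cover these stationary points. Every start converging to one of them lies in an iterated preimage of one of the corresponding null sets. These starts form a null set. $\blacksquare$

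### B. Proof of Corollary 2

The positive statements combine Lemma 6 with Theorems 2 and 3.

For the converse, take data satisfying (A.6) and a feasible $x^\circ=(B^\circ,A^\circ)$ with $B^\circ B^{\circ\top}=Z_0$ and $F(x^\circ)=h(Z_0)$. Write $\bar Z=\bar B\bar B^\top$. Every start sufficiently close to $x^\circ$ has $V<h(Z_0)+\gamma$ and $\|\bar Z-Z_0\|<\xi/2$.

Since $h(\bar Z)\le V$ and $V$ does not increase, $\bar Z$ never enters the shell $\xi/2\le\|Z-Z_0\|\le\xi$. Since $\overline{\Gamma(x)}=\bar x$, each step changes $\bar Z$ by $O(\alpha)$, so for small $\alpha$ it cannot cross the shell either. The limit therefore satisfies $\|BB^\top-Z_0\|\le\xi/2$, and its value exceeds $h(Z_1)\ge\min F$. $\blacksquare$
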